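# The number of labels needed to solve a monotone complementarity problem in fixed dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The first of the two methods of Kojima (1974) for the nonlinear complementarity problem sees the function only through a label: the index of its most negative component, if there is one. We ask how many labels any method needs when the function is monotone. For a fixed dimension $\beta$, a 1-Lipschitz monotone function and a solution in a known simplex, the number needed for accuracy $\varepsilon$ is of the exact order $(\log 1/\varepsilon)^\beta$. The upper bound is deterministic and extends to monotone variational inequalities on every polytope. The lower bound, proved for the simplex, holds for randomized methods and for gradients of smooth convex functions. Only labels are counted, and the constants depend on the dimension and the polytope.

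## Introduction

The complementarity problem (CP) for a function $f$ with values in $R^\beta$ asks for a point $x\ge 0$ with $f(x)\ge0$ and $\langle x,f(x)\rangle=0$. Eaves (1971) connected it with the fixed points of the map which sends $x$ to the minimizers of $\langle f(x),\cdot\rangle$ on a simplex. Kojima (1974) built his Algorithm (6-1) on this map and on the method of Eaves and Saigal (1972). That algorithm learns from an evaluation of $f$ only a minimizing vertex, which we call a *label*. The method of Fisher and Gould (1974) works with essentially the same information.

Kojima's second algorithm uses the values of $f$. On his test problem it needed about a tenth as many iterations, which he explained by its higher order of accuracy. This raises a question about the information itself: how much must *every* method lose by seeing labels instead of values?

For general Lipschitz functions, even values leave the problem hard. Approximating a Brouwer fixed point takes on the order of $\varepsilon^{-(\beta-1)}$ evaluations when $\beta\ge2$ (Hirsch, Papadimitriou and Vavasis (1989), Chen and Deng (2008)). We therefore take $f$ monotone. If $f$ is also bounded, cutting plane methods need only $O(\log 1/\varepsilon)$ values in fixed dimension (Lüthi (1985), Nemirovski, Onn and Rothblum (2010)). A label, however, does not give a cutting plane. It excludes only a narrow cone.

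The familiar label methods for monotone problems average the observed vertices. They are the method of Frank and Wolfe (1956) with prescribed steps and the generalized fictitious play of Hammond (1984). Hough (2026) proved Hammond's conjecture on their convergence, and Harks (2026) obtained rates on polytopes under a coercivity assumption at the solution. Logarithmic query bounds are known for special labellings in fair division, including a $\log^2$ bound for convex preference sets in a triangle (Grebennikov et al. (2021)). We know of no earlier bound polylogarithmic in $1/\varepsilon$ for Kojima's labels and general monotone functions in higher dimensions.

The purpose of this paper is to show that, for 1-Lipschitz monotone functions on a simplex of fixed dimension $\beta$, the optimal number of labels is
$$\Theta\big((\log 1/\varepsilon)^\beta\big).$$
Thus labels still permit an exponential gain from monotonicity, but they raise the cost of solving by values to the power $\beta$.

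Chap. 1 describes what can be deduced from labels. Chap. 2 proves the upper bound on an arbitrary polytope (Theorem (6-1)). It combines bisection with the classical topological device of extending a map skeleton by skeleton. Chap. 3 proves the lower bound on the simplex (Theorem (9-2)). Its idea of forcing a new binary search for each step of an outer one comes from the $\log^2$ bound of Etessami, Papadimitriou, Rubinstein and Yannakakis (2019) for Tarski fixed points. Chap. 4 applies the results to the CP and to games, and Chap. 5 discusses their scope.

## Notations

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $e$ for the vector of ones. $B(o,r)$ is the closed ball with centre $o$ and radius $r$, and $S$ is the unit sphere of $R^\beta$. The boundary of a simplex $\sigma$ is $\partial\sigma$; it is empty if $\sigma$ is a point. The standard simplex is
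$$D_*=\{x\in R^\beta: x\ge0,\ \langle e,x\rangle\le1\}.$$

# Chap. 1. Mathematical background

## §1. Labels

Let $D\subset R^\beta$ be a polytope with nonempty interior.

(1-1) **Definition:** A function $f:D\to R^\beta$ is *admissible* if, for all $x,y\in D$,
$$\langle f(x)-f(y),x-y\rangle\ge0\quad\text{and}\quad \|f(x)-f(y)\|\le\|x-y\|.$$
A *label* of $x\in D$ is a vertex $a$ of $D$ such that $\langle f(x),u-a\rangle\ge0$ for all $u\in D$. The *gap* at $x$ is
$$G(x)=\max_{u\in D}\langle f(x),x-u\rangle .$$

A method chooses points one at a time, each depending on the labels received so far. It receives one label for each point and finally outputs a point of $D$. Its cost is the number of labels. For the upper bound, ties between vertices may be broken arbitrarily.

For $D=D_*$ we put $f_0=0$ and identify the label with the least $i\in\{0,1,\dots,\beta\}$ that minimizes $f_i(x)$. This is the rule in §5 of Kojima (1974), after a scaling of the variables which makes his vector $d$ equal to $e$.

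We use the following known results. The first is due to Hoffman (1952); for the others see Hatcher (2002).

(1-2) **Lemma:**

(a) For each matrix $A$ there is a constant $C_A$ with this property. If $Au\le c$ is solvable and $p$ violates each inequality by at most $\eta$, then some solution lies within $C_A\eta$ of $p$.

(b) Let $\sigma$ be a $j$-simplex, $T$ a finite simplicial complex and $y:\partial\sigma\to T$ continuous. There is a continuous map $\pi$ from $\partial\sigma$ into the $(j-1)$-skeleton of $T$ such that $\pi(s)$ and $y(s)$ always lie in a common simplex. If $T$ is contractible, $\pi$ extends to a map from $\sigma$ into the $j$-skeleton.

(c) If two maps on $\partial\sigma$ are homotopic and one extends over $\sigma$, so does the other. The identity of $S$ does not extend to a map from the unit ball into $S$.

## §2. Pairs

Scaling $x$ and $f$ by the same factor, we may assume until the end of Chap. 2 that $\operatorname{diam}D\le1$. Fix a ball $B(b,\theta)\subset D$, and let $\varphi(y)$ be the distance from $y$ to $D$. Fix also $\delta\in(0,1/2]$, to be chosen in §6, and put $\Lambda=\log_2(2/\delta)$. No constant below depends on $\delta$.

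At any moment, an admissible function is *consistent* if it agrees with the labels received so far.

(2-1) **Definition:** For $x,y\in R^\beta$ and $\eta\ge0$, we write $x\preceq_\eta y$ if $\varphi(x)\le\varphi(y)$ and, in the case $y\in D$,
$$\langle f(y),y-x\rangle\ge-\eta\quad\text{for every consistent } f.$$

The relation depends only on the labels received, so a method may use it. Once it holds, further labels cannot destroy it.

(2-2) **Lemma:**

(a) The set of $x$ with $x\preceq_\eta y$ is convex.

(b) If $x\preceq_\eta y$ and $t\ge1$, then $x\preceq_{t\eta}x+t(y-x)$.

*Proof.* Part (a) follows from the convexity of $\varphi$. For (b), let $y_t=x+t(y-x)$. Then
$$\varphi(y)\le(1-1/t)\varphi(x)+\varphi(y_t)/t\le(1-1/t)\varphi(y)+\varphi(y_t)/t,$$
so $\varphi(x)\le\varphi(y)\le\varphi(y_t)$. If $y_t\in D$, then $y\in D$, and monotonicity gives $\langle f(y_t),y-x\rangle\ge\langle f(y),y-x\rangle\ge-\eta$. Multiply by $t$. Q.E.D.

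(2-3) **Definition:** Let $o\in R^\beta$, $r>0$ and $K\ge1$. We call $(x,y)$ an *$(o,r,K)$-pair* if $x,y\in B(o,Kr)$ and
$$x\preceq_{K\delta r}y'\quad\text{for all } y'\in B(y,r/K).$$
The pair is *terminal* if $\|y-x\|\le r/(2K)$. Otherwise its *direction* is $(y-x)/\|y-x\|\in S$.

A pair records that, near $y$ and at the scale $r$, moving away from $x$ is uphill up to a small error.

(2-4) **Lemma:** Let $(x,y)$ be an $(o,r,K)$-pair.

(a) It is an $(o',r',K')$-pair if $K'\ge K\max\{r/r',r'/r\}+\|o-o'\|/r'$.

(b) If $(x',y)$ is also an $(o,r,K)$-pair, so is $(x'',y)$ for every $x''$ between $x$ and $x'$.

(c) If $\|z-y\|\le r/(2K)$, then $(x,z)$ is an $(o,r,2K)$-pair.

(d) If $t\ge1$, then $(x,x+t(y-x))$ is an $(o,tr,3K)$-pair.

*Proof.* Parts (a) and (c) follow from the definition, and (b) from Lemma (2-2)(a). For (d), apply Lemma (2-2)(b) to each point of $B(y,r/K)$, and note that $\|x+t(y-x)-o\|\le Kr+2Ktr\le 3Ktr$. Q.E.D.

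The next lemma is a quantitative form of the argument of Minty (1962).

(2-5) **Lemma:** If $(x,y)$ is a terminal $(o,r,K)$-pair with $r\le1$, then $x\in D$, and $G(x)\le3K^2\sqrt\delta$ for every consistent $f$.

*Proof.* We have $x\preceq_{K\delta r}y'$ for all $y'\in B(x,r/(2K))$. So $x$ is a local minimum of the convex function $\varphi$, and $x\in D$.

Let $u\in D$, $s=\min\{\sqrt\delta,r/(2K)\}$ and $y'=x+s(u-x)$. Then $\langle f(y'),x-u\rangle\le K\delta r/s$. By the Lipschitz condition,
$$\langle f(x),x-u\rangle\le s+K\delta r/s\le\sqrt\delta+\max\{K\sqrt\delta,2K^2\delta\}\le3K^2\sqrt\delta .$$
Q.E.D.

# Chap. 2. A method which uses labels only

It remains to produce a terminal pair with bounded $K$. We first obtain single pairs, and then continuous families of pairs of increasing dimension. Each dimension costs a factor $\Lambda$.

## §3. Pairs obtained from one label

(3-1) **Lemma:** For any $o\in R^\beta$ and $r>0$, at most one label suffices to obtain an $(o,r,1/\theta)$-pair.

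*Proof.* Suppose $o\notin D$, and let $n$ be the unit vector pointing to $o$ from its nearest point in $D$. For $y'\in B(o+rn,r)$ we have
$$\varphi(y')\ge\varphi(o)+\langle n,y'-o\rangle\ge\varphi(o)>0.$$
Hence $(o,o+rn)$ is a pair as required.

Suppose $o\in D$. Ask for its label $a$ and put $y=o+r(b-a)$. Each $y'\in B(y,\theta r)$ has the form $o+r(u-a)$ with $u\in D$. If $y'\in D$, then
$$\langle f(y'),y'-o\rangle\ge\langle f(o),y'-o\rangle\ge0.$$
Hence $(o,y)$ is a pair as required. Q.E.D.

At scales below $\delta$, one label serves a whole ball.

(3-2) **Lemma:** For each $K\ge1$ there is a constant $\bar K$, depending only on $K$ and $D$, with this property. For any $o$ and $r\le\delta$, at most one label suffices to find a point $\bar x$ such that $(\bar x,y)$ is an $(o,r,\bar K)$-pair for every $y\in B(o,Kr)$.

*Proof.* Let $B=B(o,2Kr)$. If $B$ misses $D$, let $\bar x$ minimize $\varphi$ on $B$; any $\bar K\ge2K$ will do.

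Otherwise choose $p\in B\cap D$ and ask for its label $a$. Write $D=\{u:s_i(u)\ge0\text{ for all }i\}$, where the $s_i$ are affine with unit gradients, and let $I=\{i:s_i(a)=0\}$. Consider the system
$$u\in D,\qquad s_i(u)\le\max\{0,s_i(p)-4Kr\}\quad(i\in I).$$
It is solved by $a$, and $p$ violates each inequality by at most $4Kr$. By Lemma (1-2)(a) it has a solution $\bar x$ with $\|\bar x-p\|\le4CKr$, where $C$ depends only on $D$.

Let $y'\in B\cap D$. Since $\|y'-p\|\le4Kr$, we have $s_i(y')\ge s_i(\bar x)$ for $i\in I$. Thus $y'-\bar x$ lies in the cone generated by $D-a$, and $\langle f(p),y'-\bar x\rangle\ge0$. Therefore
$$\langle f(y'),y'-\bar x\rangle\ge-\|y'-p\|\,\|y'-\bar x\|\ge-16K^2(1+C)\delta r .$$
As $\varphi(\bar x)=0$, we may take $\bar K=16K^2(1+C)$. Q.E.D.

## §4. The search for a new direction

(4-1) **Definition:** An *$(o,r,K)$-field* on a space is a continuous map $s\mapsto(x(s),y(s))$ whose values are $(o,r,K)$-pairs. Let $\Phi\subset S$. A field on $\partial\sigma$ is *essential for $\Phi$* if its direction is not the restriction of a continuous map $\sigma\to\Phi$.

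We prove two statements by a joint induction. In each, $\sigma$ is a $j$-simplex, $r\le1$, and an $(o,r,K)$-field on $\partial\sigma$ is given. The constants $K'$ and $C$ depend only on $D$, $j$ and $K$.

**(A$_j$)** At most $C\Lambda^j$ further labels suffice to extend the field to an $(o,r,K')$-field on $\sigma$.

**(B$_j$)** If the field is essential for $\Phi$, at most $C\Lambda^j$ further labels suffice to find an $(o,r,K')$-pair whose direction is not in $\Phi$.

Both statements have an implicit alternative: we may meet a terminal pair, with scale at most 1 and with third parameter bounded in terms of $D$, $j$ and $K$. In that event the whole computation stops. We may therefore assume that the pairs we use are not terminal.

Statement (A$_0$) is Lemma (3-1). Now let $1\le j\le\beta$, and assume (A$_0$), …, (A$_{j-1}$).

Let $T_\rho$ be the Freudenthal triangulation of $R^\beta$ into $\beta!$ simplices per lattice cube, scaled so that the cubes have diameter $\rho$.

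(4-2) **Lemma:** There is a constant $K_1$, depending only on $D$ and $j$, with this property. For $\rho\le1$ and a finite subcomplex $T$ of $T_\rho$, we can construct a continuous map $p\mapsto(x'(p),y'(p))$ on the $(j-1)$-skeleton of $T$ whose value at each $p$ is a $(p,\rho,K_1)$-pair. This takes $O(\Lambda^{j-1})$ labels per simplex.

*Proof.* Proceed by dimension. Suppose that the map is defined on the $(i-1)$-skeleton, with a constant $K$ in place of $K_1$. Let $\tau$ be an $i$-simplex with barycentre $o_\tau$. By Lemma (2-4)(a), the map is an $(o_\tau,\rho,K+1)$-field on $\partial\tau$. Extend it by (A$_i$) to an $(o_\tau,\rho,K')$-field on $\tau$. Its value at $p\in\tau$ is then a $(p,\rho,K'+1)$-pair. The constant changes only $j$ times. Q.E.D.

To prove (B$_j$), put
$$K_2=\max\{K,K_1+1\},\qquad \gamma=\frac1{2K_2(K_1+1)},\qquad C_1=\sqrt\beta K_2+1,$$
$$K_3=\max\{2K_2,\ K_1/\gamma+C_1,\ \bar K\},$$
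where $\bar K$ is given by Lemma (3-2) for $K_2$. Let $o_0=o$ and $r_i=\gamma^ir$. At stage $i$ of the following algorithm we hold an $(o_i,r_i,K_2)$-field on the boundary of a $j$-simplex, essential for $\Phi$. At stage 0 it is the given field.

(4-3) **Algorithm:**

(i) If $r_i\le\delta$, apply Lemma (3-2) to $o_i,r_i,K_2$. Otherwise let $T$ be the subcomplex of $T_{r_{i+1}}$ which triangulates the smallest lattice box containing $B(o_i,K_2r_i)$, and apply Lemma (4-2) to $T$.

(ii) If some $(o_i,r_i,K_3)$-pair is terminal or has its direction outside $\Phi$, return it.

(iii) Choose a $j$-simplex $\tau$ of $T$ such that $(x',y')$ on $\partial\tau$ is essential for $\Phi$. Let $o_{i+1}$ be its barycentre, and begin stage $i+1$ with this field.

(4-4) **Lemma:** If step (ii) returns nothing, then $r_i>\delta$ and step (iii) can be carried out.

*Proof.* Let $(x,y)$ be the current field, on $\partial\sigma$. By assumption, every $(o_i,r_i,K_3)$-pair has a direction in $\Phi$. So a homotopy through $(o_i,r_i,K_3)$-fields gives a homotopy of directions in $\Phi$.

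Suppose $r_i\le\delta$. Move $x(s)$ linearly to $\bar x$, and then move $y(s)$ linearly to $o_i$. By Lemmas (3-2) and (2-4)(b), this is such a homotopy, and it ends at a constant field. Thus $(x,y)$ is not essential, a contradiction.

Hence $r_i>\delta$. The complex $T$ lies in $B(o_i,C_1r_i)$. By Lemma (2-4)(a), all values of $(x',y')$ are $(o_i,r_i,K_3)$-pairs. Apply Lemma (1-2)(b) to $y:\partial\sigma\to T$. The resulting map $\pi$ satisfies
$$\|y'(\pi(s))-y(s)\|\le(K_1+1)r_{i+1}=r_i/(2K_2).$$
Move $y(s)$ linearly to $y'(\pi(s))$, and then move $x(s)$ linearly to $x'(\pi(s))$. By parts (c) and (b) of Lemma (2-4), this is a homotopy through $(o_i,r_i,K_3)$-fields from $(x,y)$ to $(x',y')\circ\pi$.

Suppose that no $\tau$ qualifies in step (iii). Then the direction of $(x',y')$ extends to a map from the $j$-skeleton of $T$ into $\Phi$. Since $T$ is contractible, $\pi$ extends to a map from $\sigma$ into that skeleton. By Lemma (1-2)(c), the direction of $(x,y)$ extends to a map $\sigma\to\Phi$. This is again a contradiction.

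Finally, the field on $\partial\tau$ is an $(o_{i+1},r_{i+1},K_1+1)$-field, and $K_1+1\le K_2$. Q.E.D.

(4-5) **Lemma:** (A$_0$), …, (A$_{j-1}$) imply (B$_j$).

*Proof.* Since $\gamma\le1/2$, Algorithm (4-3) returns a pair at a stage $i\le\Lambda$. The number of simplices of $T$ is bounded by a constant, so each stage uses $O(\Lambda^{j-1})$ labels. Also
$$\|o_i-o\|\le C_1(r_0+r_1+\cdots)\le2C_1r.$$
If the returned pair is not terminal, apply Lemma (2-4)(d) with $t=r/r_i$, and then Lemma (2-4)(a). We obtain an $(o,r,3K_3+2C_1)$-pair with the same direction. Q.E.D.

The constants do not deteriorate from stage to stage, because each stage builds its field afresh from Lemma (4-2).

## §5. The extension of fields

(5-1) **Lemma:** For $1\le j\le\beta$, (B$_j$) implies (A$_j$).

*Proof.* Let $(x,y)$ be an $(o,r,K)$-field on $\partial\sigma$, with direction $w$. Let $L\ge K$ be a constant which serves as $K'$ in (B$_j$), and put
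$$\mu=1/(8L^2),\qquad R=8L^3r,\qquad K'=16L^5 .$$

We first collect enough directions. Keep a list of $(o,r,L)$-pairs $(x_l,y_l)$ with directions $w_l$, initially empty. Let $\Phi$ be the union of the open caps $\{v\in S:\|v-w_l\|<\mu\}$. While the given field is essential for $\Phi$, apply (B$_j$) to it and add the resulting pair to the list.

The $w_l$ are at mutual distances at least $\mu$. So the process ends after a bounded number of applications, having used $O(\Lambda^j)$ labels. At the end, $w$ has a continuous extension $W:\sigma\to\Phi$.

Next we pass to a large sphere. Let $(\hat x,\hat y)$ be any non-terminal $(o,r,L)$-pair, with direction $\hat w$. We claim that

(5-2) $(\hat x,z)$ is an $(o,r,K')$-pair if $z$ lies between $\hat y$ and $\hat x+R\hat w$, or if $\|z-(\hat x+R\hat w)\|\le2Lr$.

Indeed, $t=R/\|\hat y-\hat x\|$ lies in $[4L^2,16L^4]$. For $1\le t'\le t$, Lemma (2-2)(b) gives $\hat x\preceq_{K'\delta r}y'$ throughout the ball of radius $t'r/L$ about $\hat x+t'(\hat y-\hat x)$. For $t'=t$ this radius is at least $4Lr$. All the points $z$ in question lie within $11L^3r$ of $o$. This proves (5-2).

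If $v$ belongs to the $l$-th cap, then
$$\|(o+Rv)-(x_l+Rw_l)\|\le Lr+R\mu=2Lr.$$
So $(x_l,o+Rv)$ is an $(o,r,K')$-pair. Take a partition of unity $\{\chi_l\}$ on $\Phi$ subordinate to the caps, and put $X(v)=\sum_l\chi_l(v)x_l$. By Lemma (2-4)(b),
$$s\mapsto\big(X(W(s)),\ o+RW(s)\big)$$
is an $(o,r,K')$-field on $\sigma$.

The given field is joined to the restriction of this one to $\partial\sigma$ by three linear moves:

1. Move $y(s)$ to $x(s)+Rw(s)$.
2. Move that point to $o+Rw(s)$.
3. Move $x(s)$ to $X(w(s))$.

By (5-2) and Lemma (2-4)(b), these moves pass through $(o,r,K')$-fields. Inserting them in a collar of $\partial\sigma$ gives the required extension. Q.E.D.

## §6. The upper bound

(6-1) **Theorem:** For every polytope $D\subset R^\beta$ with nonempty interior there is a constant $C$ with this property. For each $\varepsilon\in(0,1/2)$, a deterministic method finds a point $x\in D$ with $G(x)\le\varepsilon$, for every admissible $f$, from at most $C(\log1/\varepsilon)^\beta$ labels.

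*Proof.* Lemmas (3-1), (4-5) and (5-1) give (B$_\beta$) by induction.

Identify the boundary of a $\beta$-simplex with $S$, and put $x(s)=b$ and $y(s)=b+3s$. The ball $B(y(s),1)$ misses $D$, so this is a $(b,1,3)$-field. Its direction is the identity of $S$. By Lemma (1-2)(c), it is essential for $\Phi=S$.

Apply (B$_\beta$). No direction lies outside $S$, so the computation must stop at a terminal pair, after $O(\Lambda^\beta)$ labels. The third parameter of this pair is at most a constant $K^*$ which depends on $D$ but not on $\delta$. Choose $\delta=\varepsilon^2/(9K^{*4})$ at the outset and apply Lemma (2-5). Q.E.D.

# Chap. 3. A lower bound on the simplex

In this chapter $D=D_*$. We allow labels to be asked anywhere in a fixed bounded set $D'\supset D_*$, since simplicial methods may evaluate $f$ outside the simplex. We also fix an order of smoothness $k\ge1$. Constants depend only on $\beta$, $k$ and $D'$.

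## §7. Coordinates adapted to the label

The exact position of a boundary between two labels can reveal a great deal about $f$. We choose coordinates in which it reveals nothing about the small components.

For $f\in R^\beta$, with $f_0=0$, let $\bar f_j=(f_0+\dots+f_j)/(j+1)$. Define an invertible triangular matrix $H$ by
$$(Hf)_j=f_j-\bar f_{j-1}\qquad(j=1,\dots,\beta).$$
Put $\lambda_j=(8(\beta+1))^{-j}$.

(7-1) **Lemma:** Let $g=Hf$. Suppose that $|g_j|\ge\lambda_j/2$ and that $|g_l|\le2\lambda_l$ for all $l>j$. Then the label of $f$ is the least minimizing index among $f_0,\dots,f_j$. In particular it is determined by $g_1,\dots,g_j$.

*Proof.* We have $\bar f_j=\bar f_{j-1}+g_j/(j+1)$ and $f_j=\bar f_j+jg_j/(j+1)$. Hence
$$\min_{i\le j}f_i\le\min\{f_j,\bar f_{j-1}\}\le\bar f_j-\frac{\lambda_j}{2(\beta+1)}.$$
For $l>j$, on the other hand,
$$f_l\ge\bar f_j-\sum_{i>j}|g_i|>\bar f_j-\frac{\lambda_j}{2(\beta+1)}.$$
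Q.E.D.

Introduce coordinates $\xi$ by
$$x=e/(4\beta)+\kappa H^T\xi,$$
where the constant $\kappa$ is so large that $D'$ corresponds to a subset of the cube $[-1,1]^\beta$. If $f$ is a positive multiple of the gradient of a function $P$ with respect to $x$, then $Hf$ is a positive multiple of its gradient with respect to $\xi$. Positive multiples do not affect labels.

## §8. A random convex function

Let $M$ be a large integer. Put $h_\beta=M^{-2}$ and, for $j<\beta$,
$$h_j=M^{-4}h_{j+1}^2,\qquad s_j=h_{j+1}/M .$$
All these numbers are fixed powers of $1/M$, and $s_j/h_j$ is an integer.

Fix a $C^\infty$ function $\chi\ge0$, supported in $[-1,1]$, whose integer translates sum to 1. Define
$$m_j(\xi_{j+1},\dots,\xi_\beta)=\sum_{v}\omega_{j,v}\prod_{l>j}\chi(\xi_l/s_j-v_l),$$
where $v=(v_{j+1},\dots,v_\beta)$ runs over the integer vectors. The $\omega_{j,v}$ are independent, and $\omega_{j,v}$ is uniform on $[0,Mh_j]$. For $j=\beta$ the sum has one term, so $m_\beta$ is a random number.

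We have $0\le m_j\le1/M$. For $j<\beta$ we have $Mh_j/s_j^2=1/M$, so the first and second derivatives of $m_j$ are $O(1/M)$.

Fix a convex $C^\infty$ function $\Psi$ with $\Psi'(t)=\operatorname{sign}t$ for $|t|\ge1$. Put
$$u_j=\frac{\xi_j-m_j}{h_j},\qquad P(\xi)=\sum_{j=1}^\beta\lambda_j\Big(h_j\Psi(u_j)+\frac{\xi_j^2}8\Big).$$
The gradient $g$ of $P$ has the components

(8-1) $\displaystyle\qquad g_j=\lambda_j\Big(\Psi'(u_j)+\frac{\xi_j}4\Big)-\sum_{i<j}\lambda_i\Psi'(u_i)\frac{\partial m_i}{\partial\xi_j}.$

(8-2) **Lemma:** For large $M$ and every choice of the $\omega_{j,v}$, the following hold.

(a) The Hessian of $P$ is everywhere at least $\lambda_\beta/8$ times the identity.

(b) On $[-1,1]^\beta$ we have $|g_j|\le2\lambda_j$. Where also $|u_j|\ge1$, the component $g_j$ has the sign of $u_j$ and $|g_j|\ge\lambda_j/2$.

(c) $g$ has a zero $\zeta$ in $[-2/M,2/M]^\beta$.

*Proof.* The Hessian of $h_j\Psi(u_j)$ is
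$$h_j\Psi''(u_j)\nabla u_j\nabla u_j^T-\Psi'(u_j)\nabla^2m_j.$$
The first term is positive semidefinite and the second is $O(1/M)$. The quadratic terms of $P$ contribute at least $\lambda_\beta/4$ times the identity. This gives (a).

The last sum in (8-1) is at most $\lambda_\beta/4$ in absolute value for large $M$, which gives (b).

By (b), $g_j$ is positive on the face $\xi_j=2/M$ of the small cube and negative on the opposite face. So the minimum of $P$ on that cube is interior. This gives (c). Q.E.D.

On $[-1,1]^\beta$, the derivatives of $P$ of orders 1 to $k+1$ are bounded by a fixed power of $M$. Choose a constant $A$ so large that
$$f=M^{-A}\nabla_xP$$
is admissible and has all derivatives of orders 0 to $k$ bounded by 1 on $D'$. Its zero $z$, the point corresponding to $\zeta$, lies in the interior of $\frac12D_*$ for large $M$.

(8-3) **Lemma:** There is a constant $A'>0$ such that, for large $M$, every $x\in D_*$ with $G(x)\le M^{-A'}$ satisfies $|u_j|<1$ for all $j$.

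*Proof.* Suppose $|u_j|\ge1$ for some $j$. Then $\|g(\xi)\|\ge\lambda_\beta/2$. The bound on the second derivatives shows that $\|\xi-\zeta\|$ is at least a fixed power of $1/M$. By Lemma (8-2)(a),
$$G(x)\ge\langle f(x),x-z\rangle=M^{-A}\langle g(\xi),\xi-\zeta\rangle\ge M^{-A}\frac{\lambda_\beta}8\|\xi-\zeta\|^2 .$$
Q.E.D.

## §9. Counting the labels

Consider a deterministic method which makes at most $N\le M$ queries, its output being counted as the last query. A query *reaches level $j$* if $|u_i|<1$ for all $i<j$.

Partition the space of $(\xi_j,\dots,\xi_\beta)$ into half-open lattice cubes of side $h_j$, called *$j$-boxes*. Let $n_j$ be the number of $j$-boxes visited by queries which reach level $j$. Put $n_{\beta+1}=1$ if some query reaches level $\beta+1$, and $n_{\beta+1}=0$ otherwise. Clearly $n_1\le N$.

(9-1) **Lemma:** For each $j=1,\dots,\beta$, with probability $1-O(M^{-1/2})$,
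$$n_j\ge\tfrac12\,3^{-\beta}(\log_3M)\,n_{j+1}.$$

*Proof.* Fix the functions $m_i$ with $i\ne j$.

Partition the space of $(\xi_{j+1},\dots,\xi_\beta)$ into half-open lattice cubes of side $s_j$, called *cells*. For $j=\beta$ there is one cell, with one vertex. Each $j$-box projects into a single cell. On a cell, $m_j$ and its derivatives depend only on the numbers $\omega_{j,v}$ at the vertices of that cell.

Give a $j$-box the *sign* 0 if it contains a point with $|u_j|<1$. Otherwise $u_j$ has a constant sign on the box, and we give the box that sign.

*What the labels reveal.* Whether a query reaches level $j$ does not depend on $m_j$. By (8-1) and Lemmas (7-1) and (8-2)(b), there are three cases.

- If the query does not reach level $j$, its label does not depend on $m_j$.
- If it reaches level $j$ in a box of sign $\pm$, its label depends on $m_j$ only through that sign.
- If it reaches level $j$ in a box of sign 0, its label depends on $m_j$ only through the numbers at the vertices of the cell.

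List the $n_j$ boxes in the order of their first visits at level $j$. Whenever a box of sign 0 appears, we *read* the numbers at the vertices of its cell. Call this box *fresh* if none of those numbers has been read before. Let $t$ be the number of fresh boxes. The entire run is determined by the sequence of signs and the numbers read.

*A bound on $n_{j+1}$.* We claim that $n_{j+1}\le3^\beta t$. This is clear for $j=\beta$. For $j<\beta$, a query which reaches level $j+1$ lies over a cell that has been read. This cell is joined to the cell of a fresh box by a chain of at most $N\le M$ cells, consecutive ones sharing a vertex. A $(j+1)$-box is $M$ cells wide. So the query lies in the $(j+1)$-box containing that fresh cell, or in a neighbouring one. The claim follows.

*Fresh boxes are unlikely.* Take a fixed $j$-box with centre $(c_j,c')$. If it has sign 0, then $|c_j-m_j(c')|\le2h_j$, because the gradient of $m_j$ is $O(1/M)$. The number $m_j(c')$ is a convex combination of independent uniform variables on $[0,Mh_j]$, and one of the weights is at least $2^{-\beta}$. Hence the box has sign 0 with probability at most
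$$p=2^{\beta+2}/M.$$

Fix integers $n\ge0$ and $t_0\ge1$, and a word in $\{-,0,+\}^n$. Simulate the method, using the letters of the word in place of the signs of the successive boxes. Read the true numbers whenever the letter is 0, and stop if more than $n$ boxes are needed.

The course of this simulation depends only on the numbers read. So, whenever it declares a box fresh, the numbers at the vertices of its cell are still independent and uniform, conditionally on the past. The probability that it declares at least $t_0$ boxes fresh, and that the first $t_0$ of them truly have sign 0, is therefore at most $p^{t_0}$.

If $n_j\le n$, the true run coincides with the simulation for some word. Hence
$$\Pr(n_j\le n,\ t\ge t_0)\le3^np^{t_0}.$$
Take $n=\lfloor\frac12t_0\log_3M\rfloor$ and sum over $t_0\ge1$. The probability that $n_j<\frac12t\log_3M$ is at most
$$\sum_{t_0\ge1}(p\sqrt M)^{t_0}=O(M^{-1/2}).$$
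Together with $n_{j+1}\le3^\beta t$, this proves the lemma. Q.E.D.

(9-2) **Theorem:** Fix $\beta\ge1$, $k\ge1$ and a bounded set $D'\supset D_*$. There is a constant $c>0$ such that the following holds for all sufficiently small $\varepsilon$. Suppose that a randomized method asks at most $c(\log1/\varepsilon)^\beta$ labels at points of $D'$ and outputs $x\in D_*$. Then there is an admissible $f$ for which $G(x)>\varepsilon$ with probability at least $1/2$.

Moreover, $f$ can be taken to be the gradient of a $C^\infty$ strictly convex function on $R^\beta$, with a zero in the interior of $\frac12D_*$ and with all derivatives of $f$ of orders 0 to $k$ bounded by 1 on $D'$.

*Proof.* Let $M=\lfloor\varepsilon^{-1/A'}\rfloor$, and draw $f$ as in §8. For small $c$ and $\varepsilon$, the number $N$ of queries, including the output, satisfies
$$N<\big(\tfrac12\,3^{-\beta}\log_3M\big)^\beta\le M .$$
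Fix the random choices of the method. If $G(x)\le\varepsilon$, then $n_{\beta+1}=1$ by Lemma (8-3). Since $n_1\le N$, one of the $\beta$ inequalities of Lemma (9-1) must then fail. So the probability of success is $O(M^{-1/2})$.

This bound survives averaging over the random choices of the method. Hence it holds for at least one $f$. Q.E.D.

# Chap. 4. Applications

## §10. The complementarity problem

We measure accuracy as in §17 of Kojima (1974). For $x\ge0$, let
$$ACC(x)=\sum_{i:\,x_i>0}|f_i(x)|+\sum_{i:\,x_i=0}\max\{0,-f_i(x)\}.$$

(10-1) **Theorem:** Fix $\beta$, and consider the admissible functions on $D_*$ for which the CP has a solution in $\frac12D_*$. As $\varepsilon\to0$, the optimal worst-case number of labels for finding $x\in D_*$ with $ACC(x)\le\varepsilon$ is $\Theta((\log1/\varepsilon)^\beta)$. This holds for deterministic methods and for randomized methods with success probability at least $2/3$.

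*Proof.* For $x\in D_*$, put $t=-\min_{0\le i\le\beta}f_i(x)\ge0$. Then
$$G(x)=\langle f(x),x\rangle+t\le2\,ACC(x).$$
So Theorem (9-2) gives the lower bound.

For the upper bound, use Theorem (6-1) to find $x$ with $G(x)\le\eta<1/2$. Let $z\in\frac12D_*$ solve the CP. Monotonicity gives $\langle f(x),x-z\rangle\ge\langle f(z),x\rangle\ge0$. Hence
$$\langle f(x),x\rangle\ge\langle f(x),z\rangle\ge-t/2,$$
and so $t\le2\eta$.

Further, $\sum_ix_i(f_i(x)+t)\le G(x)\le\eta$, and every term of this sum is nonnegative. Thus $f_i(x)\ge-2\eta$ for all $i$, and $f_i(x)\le\sqrt\eta$ whenever $x_i>\sqrt\eta$.

Replace by zero all components $x_i\le\sqrt\eta$. The new point $\tilde x$ lies in $D_*$ and is within $\sqrt{\beta\eta}$ of $x$. Therefore $ACC(\tilde x)\le\beta(2+\sqrt\beta)\sqrt\eta$. Take $\eta$ to be a small constant multiple of $\varepsilon^2$. Q.E.D.

## §11. Noncooperative games

Consider a game as in §14 of Kojima (1974). Player $i$ chooses a point $z^i$ in a polytope $Z(i)$, which we take to be full-dimensional in suitable coordinates. The payoff $\theta_i$ is concave and differentiable in $z^i$. Let $D=\prod_iZ(i)$, let $\beta=\dim D$, and put $f=-(\nabla_1\theta_1,\dots,\nabla_n\theta_n)$.

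(11-1) **Corollary:** Suppose that $f$ is admissible. Suppose also that, when a profile is proposed, each player reports only a vertex of $Z(i)$ which maximizes $\langle\nabla_i\theta_i,\cdot\rangle$. Then, for fixed $D$, $O((\log1/\varepsilon)^\beta)$ proposals suffice to find a profile at which no player can gain more than $\varepsilon$ by deviating.

*Proof.* The reports together form a label on $D$. By concavity, no player can gain more than the gap. Apply Theorem (6-1). Q.E.D.

# Chap. 5. Concluding discussion

## §12. On the comparison of labels and values

The functions in Theorem (9-2) are monotone, Lipschitz and bounded, so cutting plane methods solve them with $O(\log1/\varepsilon)$ values. For every $\beta\ge2$, the ratio between the number of labels and the number of values needed is therefore unbounded as $\varepsilon\to0$. Kojima's test problem is not monotone, but the disadvantage of labels which he observed there is unavoidable already for convex programs. No fixed order of smoothness removes it.

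The results have three limits.

- Theorem (6-1) counts labels only. Its constant grows rapidly with the dimension, and we claim no bound on the other work, such as deciding whether a field is essential. It says nothing about the number of pivots of Kojima's Algorithm (6-1).
- The functions in Theorem (9-2) have condition numbers that grow as a power of $1/\varepsilon$. The theorem does not exclude faster methods for well-conditioned problems.
- Lemma (7-1) uses the shape of the simplex. We have not proved that the exponent $\beta$ is necessary on every polytope.
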